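# Between the Log and the Product: The Cost of One Smallest Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

How many states must be added to a log before every response has one smallest sufficient set of inputs? Admitting all input combinations always works. For $n^\alpha$ uniformly random rows on $n$ inputs, with $\alpha>0$ and the alphabet fixed, we show that $n^{\Theta(\log n)}$ states are necessary and sufficient with high probability. For Boolean inputs, this is the size of the smallest isometric subgraph of the hypercube containing the rows.

Every log has a quasi-polynomial completion if each input may also take a few reserved values. For $N$ rows, $O(\log^2 N)$ reserved values and $2^{O(\log^3(Nn))}$ states suffice. Polynomially many states suffice for all Boolean logs with at most $n^\alpha$ rows exactly when $n^{\Omega(1)}$ values are reserved. The worst case without reserved values remains open.

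Merging input values behaves differently. If $N\ge n^4$ rows differ pairwise at every input, $Nn$ states guarantee one smallest input set, but guaranteeing one coarsest merging takes at least $N^{n/4}$.

## 1 Introduction

Suppose a car park logs whether its barrier is raised and whether its lamp is green. Only two readings occur, $00$ and $11$, and they call for stopping and proceeding. Either input determines the response, so the log gives no reason to keep one rather than the other.

Simas [1] shows what this choice can cost. On a complete product of input values, every response has one smallest sufficient input set, or *interface*. When combinations are missing, there may be several. For Boolean models given by circuits, deciding whether an interface fits a budget then rises from coNP-complete to $\Sigma_2^P$-complete. We ask how much of the product must be admitted to remove the choice.

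**One more state can be enough.** Add the reading $01$ to the car-park log. The three states form a path $00,01,11$. Whatever responses they require, the lamp is needed exactly when the first step changes the response. The barrier is needed exactly when the second does. These inputs together suffice, and the fourth combination is unnecessary.

**Added states bring new obligations.** With $N$ rows and $n$ inputs, we can join every pair of rows by a path, using at most $N^2n$ states. But two of the new states may again permit competing interfaces, so they must be joined too. The question is how soon this process can be made to stop.

For a random log of polynomial size over a fixed alphabet, it can stop at $n^{O(\log n)}$ states, and it cannot stop before $n^{\Omega(\log n)}$. The obstruction comes from a second requirement studied in [1], observation coverage. A small domain can show every reading of any $d$ inputs. A small domain can also guarantee uniqueness. A domain that does both has at least $(n/(d+1))^{d/2}$ states.

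For arbitrary logs, we let each input take some reserved values, much as an API field may have special status codes. Polylogarithmically many such values bring every log of polynomial size down to quasi-polynomially many states.

**Reading route.** Section 2 restates uniqueness as a connectivity condition. Section 3 collects the results and compares them with earlier work. Section 4 treats coverage and random logs, Section 5 treats arbitrary logs, and Section 6 replaces input removal by the merging of values.

## 2 What a Completed Domain Must Provide

### 2.1 Logs, Responses, and Completions

A *domain* is a nonempty set $S\subseteq\Sigma^n$ of states, where $\Sigma$ is a finite alphabet. A *response* is any function $f$ on $S$, such as the optimal-action map of a decision problem. For $I\subseteq[n]$, the *reading* $x_I$ is the restriction of $x$ to $I$. The set $I$ is *sufficient* if $x_I=y_I$ implies $f(x)=f(y)$ for all $x,y\in S$.

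**Definition 2.1 (Canonical Domain).** A domain is *canonical* if every response on it has a sufficient set contained in all its other sufficient sets.

Products are canonical [1, Proposition 2.11]. The definition quantifies over responses, so the guarantee survives any later change of controller or classifier.

**Definition 2.2 (Completion).** A *log* is a nonempty set $A\subseteq\Sigma^n$, whose members are its *rows*. A *completion with $s$ reserved values* is a canonical domain $S$ with
$$A\subseteq S\subseteq(\Sigma\cup W)^n,$$
where $W$ is a set of $s$ values outside $\Sigma$. Write $c_s(A)$ for the least size of such a completion.

### 2.2 Uniqueness Is Connectivity in Every Fiber

Two states are *adjacent* if they differ in exactly one input. A *fiber* consists of the states sharing a given reading of a given input set. A domain is *fiber-connected* if all its nonempty fibers are connected. Equivalently, any two states are joined by a path that never changes an input on which they agree.

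**Proposition 2.3 (Connected Fibers Remove the Choice).** *A domain is canonical if and only if it is fiber-connected. If it is not canonical, a two-valued response witnesses the failure.*

*Proof.* Suppose $S$ is fiber-connected, and fix $f$. Let $R$ contain each input at which two adjacent states with different responses differ. Every sufficient set contains $R$. Two states agreeing on $R$ are joined by steps outside $R$, and none of those steps changes $f$. Hence $R$ is sufficient.

Conversely, choose an inclusion-maximal input set $K$ that has a disconnected fiber. Let $f$ be the indicator of one component of that fiber. Then $K$ is insufficient. For $t\notin K$, all fibers of $K\cup\{t\}$ are connected, so $K\cup\{t\}$ is sufficient.

At least two inputs lie outside $K$, since otherwise the states in each fiber of $K$ would be pairwise adjacent. A least sufficient set would therefore lie inside $K$, a contradiction. ∎

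## 3 How Many States Must Be Admitted

### 3.1 The Bounds

Table 1 lists the results. Throughout, $\alpha>0$ is fixed.

| Requirement | Setting | Number of states | Result |
|---|---|---|---|
| Uniqueness, with all readings of any $d$ inputs | fixed $d\ge1$ and fixed alphabet of size at least two | between $\Omega(n^{d/2})$ and $O(n^d)$ | Theorem 4.2 |
| Complete a random log | $\lfloor n^\alpha\rfloor$ uniform rows; same alphabets; no reserved values | $n^{\Theta(\log n)}$ with high probability | Theorem 4.4 |
| Complete any log | $N$ rows; $O(\log^2N)$ reserved values | $2^{O(\log^3(Nn))}$ | Theorem 5.1 |
| Complete all Boolean logs | at most $n^\alpha$ rows; $s$ reserved values | polynomial exactly when $s=n^{\Omega(1)}$ | Corollary 5.3 |
| One coarsest merging of values | $N\ge n^3$ rows differing pairwise at every input | at least $(N/n^3)^n$ | Theorem 6.1 |

*Table 1: The cost of guaranteeing uniqueness.*

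### 3.2 Relation to Existing Results

Proposition 2.3 is a deterministic form of the known link between connected supports and the intersection property of conditional independence [2, 3]. Fiber-connected Boolean domains are the isometric subgraphs of the hypercube. They are also called partial cubes, well-graded families, and shortest-path-closed classes [4, 5].

Earlier completion results control other quantities. Eppstein, Falmagne, and Uzun compute an inclusion-minimal well-graded extension among union-closed families, represented by its base [5]. Chepoi, Knauer, and Philibert complete two-dimensional partial cubes without raising their VC dimension [6].

Rubinstein and Rubinstein start from an intersection-closed class and add paths in a fixed coordinate order [7]. Lemma 4.3 adapts that idea, with a different closure rule and its own size estimate. Intersection closure can be exponentially large, and Theorem 5.1 needs a further construction.

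A lower bound is already known for *extremal* classes, which form a subfamily of the partial cubes. Such a class has as many states as there are input sets on which it shows every reading [8]. Canonical domains can be much smaller: a cycle of $2n$ states shows every reading of all $\binom n2$ pairs. Our lower bounds apply to all canonical domains. We know of no earlier superpolynomial bound in that generality.

Three other ingredients are borrowed. The neighbors of a state identify it in a shortest-path-closed class [4, 9]. Counting adjacent pairs through projections is standard for one-inclusion graphs [10]. The colorings in Section 5 form a perfect hash family [11]. We prove the forms that we use.

## 4 Coverage and Random Logs

### 4.1 Coverage Makes Uniqueness Expensive

We bound the size of a domain by deleting its inputs one at a time and counting the states that merge. For a state $x$ of a domain $T$, let $F(x)$ be the set of inputs at which $x$ differs from an adjacent state of $T$.

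**Lemma 4.1 (Deleting One Input).** *Let $T$ be fiber-connected on $m\ge1$ inputs, and let $\delta$ be the average of $|F(x)|$ over $T$.*

1. *Each $x$ is the only state of $T$ with the reading $x_{F(x)}$.*
2. *Deleting any input leaves a fiber-connected domain. For some input, at most $(1-\delta/(2m))|T|$ states remain.*

*Proof.* If another state agreed with $x$ on $F(x)$, a path within their common fiber would leave $x$ by changing an input outside $F(x)$. This proves the first claim.

After a deletion, every fiber is the image of a connected fiber, and adjacent states become adjacent or equal. So the new domain is fiber-connected.

Deleting input $t$ collapses each group of states that agree elsewhere. A group of size $k\ge2$ loses $k-1\ge k/2$ states. The total loss is thus at least half the number of states $x$ with $t\in F(x)$. Its average over $t$ is at least $\delta|T|/(2m)$. ∎

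A set $S\subseteq\Sigma^n$ has *$d$-coverage* if every set of $d$ inputs shows all $|\Sigma|^d$ readings. When $S$ is the support of a distribution on the product, this is the observation coverage of [1], required of every $d$-input interface.

**Theorem 4.2 (The Cost of Coverage with Uniqueness).** *Let $|\Sigma|=q\ge2$ and $1\le d\le n$. Every canonical domain $S\subseteq\Sigma^n$ with $d$-coverage satisfies*
$$|S|\ \ge\ q^d\prod_{m=d+1}^{n}\frac{2m}{2m-d}\ \ge\ q^d\left(\frac{n+1}{d+1}\right)^{d/2}.$$
*Some such domain has at most $(nq)^d$ states.*

*Proof.* Consider a projection of $S$ onto $m>d$ inputs. It is fiber-connected and has $d$-coverage. No reading of fewer than $d$ inputs identifies one of its states, because that reading extends to several readings of $d$ inputs. Lemma 4.1(1) gives $|F(x)|\ge d$ for every state $x$.

By Lemma 4.1(2), we can delete one more input and multiply the size by at most $1-d/(2m)$. Repeating this from $m=n$ down to $m=d+1$ leaves $q^d$ states. This proves the first inequality. The second follows from $1-z\le e^{-z}$ and
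$$\sum_{m=d+1}^n\frac1m\ge\ln\frac{n+1}{d+1}.$$

For the upper bound, take all strings within Hamming distance $d$ of a fixed center. They have $d$-coverage. To join two of them, reset their differing entries to the center's values, one at a time in each string. ∎

For $q=d=2$, the lower bound is $2n$. It is attained by the cycle of strings $0^i1^{n-i}$ and $1^i0^{n-i}$.

### 4.2 Completing a Log by Blanking Entries

Treat the value $0$ as a blank. Write $z\sqsubseteq x$ if $z$ is obtained from $x$ by blanking entries. The string $x\wedge y$ keeps the entries on which $x$ and $y$ agree and blanks the rest.

We want to join $x$ to $y$ through $x\wedge y$ without admitting every partly blanked string. To do so, we scan from left to right and forbid blanking an entry that the earlier entries already imply.

Let $u\ge2$, and let $P\subseteq\{0,1,\ldots,u\}^n$ contain $0^n$. For $1\le t\le n+1$, put
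$$V_t(x)=\{p\in P:\ p_i=x_i\text{ for all }i<t\text{ with }x_i\ne0\}.$$
Let $C(P)$ consist of the strings $x$ for which $V_{n+1}(x)\ne\varnothing$ and the following rule holds at every $t\le n$:

> If all members of $V_t(x)$ have the same entry at $t$, then $x_t$ equals that entry.

**Lemma 4.3 (Ordered Blanking).**

1. *The set $C(P)$ contains $P$ and is closed under $\wedge$. If $z\sqsubseteq x$ both lie in $C(P)$, one can pass from $x$ to $z$ inside $C(P)$ by blanking one entry at a time. Hence $C(P)$ is fiber-connected.*
2. *Suppose $P$ consists of $0^n$ and at most $M$ random strings, $M\ge1$. Suppose all their entries are independent, and each entry takes any given nonblank value with probability at most $1/u$. Then*
$$\mathbb E\,|C(P)|\le(n+1)\,(nu)^{\lceil\log_uM\rceil+\frac12\log_u(nu)}.$$

*Proof.* Every $p\in P$ lies in each $V_t(p)$, so $P\subseteq C(P)$.

For $x,y\in C(P)$, the set $V_t(x\wedge y)$ contains the nonempty sets $V_t(x)$ and $V_t(y)$. If it is unanimous at $t$, both $x$ and $y$ have the unanimous entry, and so does $x\wedge y$.

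Now let $z\sqsubseteq x$ be distinct members of $C(P)$. Obtain $x'$ from $x$ by blanking the first position $t$ at which $x$ and $z$ differ. Through position $t$, the string $x'$ equals $z$ and obeys the rule. For $i>t$, we have $V_i(x')\supseteq V_i(x)\ne\varnothing$, and the entries of $x'$ after $t$ are those of $x$. So the rule holds there too, and $x'\in C(P)$.

Repeating this step reaches $z$. The paths from $x$ and $y$ down to $x\wedge y$ keep all their common entries. This proves the first part.

For the second, call an entry of $x\in C(P)$ at position $t$ *informative* if it is nonblank and $V_t(x)$ is not unanimous at $t$. Exactly these entries shrink $V_t(x)$. Their positions and values determine $x$, since the scan fills every other position with the unanimous entry if there is one, and with a blank otherwise.

There are at most $(nu)^k$ possible lists of $k$ informative entries. Suppose a given list occurs. For each $1\le i\le k$, some member of $P$ matches its first $i$ entries and, if $i<k$, fails to match the next. These $k$ members are distinct, and none is $0^n$.

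Put $D=\lceil\log_uM\rceil$ and $b=\log_u(nu)$. If $k=D+j$ with $j\ge1$, a union bound over the last $j$ of these members shows that the list occurs with probability at most
$$\prod_{i=D+1}^{D+j}Mu^{-i}\le u^{-j^2/2}.$$
The expected number of such lists is at most
$$u^{bD+bj-j^2/2}\le u^{bD+b^2/2}=(nu)^{D+b/2}.$$
The same bound holds trivially for $k\le D$. Summing over $0\le k\le n$ finishes the proof. ∎

### 4.3 Random Logs Need Quasi-Polynomially Many States

**Theorem 4.4 (The Cost of Completing a Random Log).** *Fix $q\ge2$ and $\alpha>0$. Let $A$ consist of $N=\lfloor n^\alpha\rfloor$ independent uniform rows from $\{0,\ldots,q-1\}^n$. With probability $1-o(1)$,*
$$n^{(\alpha/2-o(1))\log_qn}\ \le\ c_0(A)\ \le\ n^{(\alpha+1/2+o(1))\log_qn}.$$

*Proof.* Put
$$d=\lfloor\log_q(N/\ln^3n)\rfloor=(\alpha-o(1))\log_qn.$$
The probability that $A$ lacks $d$-coverage is at most
$$(nq)^d\exp(-Nq^{-d})\le\exp\bigl(O(\ln^2n)-\ln^3n\bigr)=o(1).$$
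Every completion without reserved values inherits this coverage, so Theorem 4.2 gives the lower bound.

For the upper bound, take $C(A\cup\{0^n\})$. It uses only the original alphabet. Apply Lemma 4.3 with $u=q$ and $M=N$. By Markov's inequality, its size exceeds $n$ times its expectation with probability at most $1/n$. ∎

## 5 Arbitrary Logs and Reserved Values

Blanking works for random rows because their overlaps shrink quickly. Other logs defeat it: the $n$ Boolean rows with a single zero have $2^n-1$ different intersections. Reserved values let us supply the missing randomness ourselves.

### 5.1 A Few Reserved Values Complete Every Log

**Theorem 5.1 (Completing an Arbitrary Log).** *Let $A$ be any log with $N\ge3$ rows and $n$ inputs, over any finite alphabet. Let $u$ be an integer with $9\le u\le 9Nn$, and put $L=\lceil6\log_uN\rceil$. Then $A$ has a completion with at most $L^2u^3$ reserved values and at most*
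$$(Nn)^{O\left((1+\log_u(Nn))^2\right)}$$
*states, where the implied constant is absolute. In particular, $O(\log^2N)$ reserved values and $2^{O(\log^3(Nn))}$ states suffice.*

Logs with at most two rows are completed by a path.

**Why this holds.** To pass from one row to another, we cover their differences with a layer of reserved values, exchange the hidden row, and uncover. Two intermediate states may share reserved entries that must stay in place, so layers accumulate. Making the layers random keeps the number of possible overlaps small.

Each layer also restricts which rows may lie beneath it. A full stack of $L$ layers admits at most two rows, and its bottom layer can be reused to exchange them. A checksum makes full stacks with the same labels agree on which layer is at the bottom.

*Proof.* We define a domain $S$, count its states, and then connect its fibers.

**Colorings and covers.** Choose colorings $\chi_\ell:A\to[u]$ for $0\le\ell<L$ such that:

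$$\text{any three distinct rows receive three distinct colors under some }\chi_\ell.\tag{1}$$

A random coloring fails on a given triple with probability at most $3/u\le u^{-1/2}$. All $L$ colorings fail on it with probability at most $N^{-3}$. There are fewer than $N^3$ triples, so such colorings exist.

For each pair of distinct rows $a,c$, choose a *cover* $w_{ac}=w_{ca}\in\{0,\ldots,u\}^n$. It is blank where $a$ and $c$ agree. Its other entries are independent and uniform in $[u]$.

Let $P$ consist of these covers and $0^n$, and put $C=C(P)$. By Lemma 4.3(2), we may fix the covers so that
$$|C|\le(n+1)(nu)^{\lceil2\log_uN\rceil+\frac12\log_u(nu)}.\tag{2}$$

**The states.** A *tag* is a triple $\tau=(\ell,\Gamma,\gamma)$. Its *slot* $\ell$ and its *checksum* $\gamma$ lie in $\{0,\ldots,L-1\}$, and $\Gamma$ is a set of one or two colors. The tag *accepts* a row $a$ if $\chi_\ell(a)\in\Gamma$. The reserved values are the pairs $(\tau,v)$ with $v\in[u]$. There are at most $L^2u^3$ of them.

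A *description* consists of a row $a\in A$ and at most one layer in each slot. A layer in slot $\ell$ has:

- a tag $\tau_\ell$ with slot $\ell$ that accepts $a$;
- a pattern $g_\ell\in C$;
- a real weight $\theta_\ell$.

Its *priority* at input $t$ is $\theta_\ell+\ell t$. The layers of a description must have distinct priorities at every input.

A description displays a state as follows. If all its patterns are blank at $t$, the state has entry $a_t$. Otherwise it has entry $(\tau_\ell,g_\ell(t))$, where $\ell$ has the highest priority among the layers that are nonblank at $t$.

A description with a vacant slot is always *valid*. If all slots are occupied, let $\ell^*$ be the sum of their checksums modulo $L$. The description is then valid if:

- **(V1)** layer $\ell^*$ has the lowest priority at every input;
- **(V2)** $g_{\ell^*}\sqsubseteq w_{ac}$ for every row $c\ne a$ accepted by all $L$ tags.

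Let $S$ be the set of states displayed by valid descriptions. Descriptions with no layers show that $A\subseteq S$.

**The number of states.** There are $N$ choices of row. Each slot is vacant or has a tag and a pattern, giving at most $2Lu^2|C|$ choices per slot.

The weights matter only through their position relative to the hyperplanes
$$\theta_\ell+\ell t=\theta_k+kt\qquad(\ell<k,\ t\in[n]).\tag{3}$$
There are at most $\binom L2n$ of these, in dimension at most $L$. They cut out at most $(L^2n)^L$ regions. Therefore
$$|S|\le N\bigl(2L^3u^2n\,|C|\bigr)^L.$$
Substituting (2) and the value of $L$ gives the stated bound.

**Connecting two states.** Let $x,y\in S$ have valid descriptions with rows $a$ and $c$. Let $K$ be the set of inputs on which $x$ and $y$ agree. Let $J$ be the set of slots that carry the same tag in both descriptions.

We transform both descriptions until they display the same state. Every description along the way will be valid. Each move will change at most one displayed entry, and none in $K$.

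*Step 1: make the patterns equal.* For each slot in $J$, let $g_\ell$ and $g'_\ell$ be its two patterns. Use Lemma 4.3(1) to reduce both to $g_\ell\wedge g'_\ell$, one entry at a time. Reduce every other pattern to $0^n$, and then vacate its slot.

Reducing a pattern preserves (V1) and (V2), and a description with a vacant slot is valid.

Consider $t\in K$. If $x_t$ is an original value, all patterns of both descriptions are blank at $t$ and remain so. If $x_t=(\tau,v)$, the slot of $\tau$ lies in $J$, and both its patterns have entry $v$ at $t$. That entry survives, while its competitors can only disappear. In either case the displayed entry is unchanged.

*Step 2: make the weights equal.* Move the first description's weights along a straight segment to those of the second. The hyperplanes (3) are distinct. After a small perturbation of the endpoints within their regions, the segment crosses them one at a time. Each crossing changes the order of priorities at a single input.

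At $t\in K$, the two descriptions have the same nonblank layers. If there are any, the same layer wins at both ends of the segment. Winning is a conjunction of strict linear inequalities, so that layer wins throughout.

If all slots are occupied, the two descriptions have identical tags and hence the same $\ell^*$. Condition (V1) holds at both ends, so it holds along the segment. Condition (V2) does not involve weights.

The descriptions now differ only in their rows. If $a=c$, we are done. Otherwise, every remaining tag accepts both $a$ and $c$.

*Step 3: cover the difference.* We first obtain a layer that has the lowest priority everywhere and whose pattern lies below $w_{ac}$. If all slots are occupied, layer $\ell^*$ qualifies by (V1) and (V2).

Otherwise choose a vacant slot $\ell$, and add the same new layer to both descriptions. Give it the colors $\{\chi_\ell(a),\chi_\ell(c)\}$, the pattern $0^n$, and a weight low enough to make its priority lowest everywhere. Choose its checksum so that all the checksums sum to $\ell$ modulo $L$. Both descriptions remain valid, and neither displayed state changes.

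Now grow this layer's pattern to $w_{ac}$ in both descriptions, by reversing a path from Lemma 4.3(1). If a slot remains vacant, validity is automatic. If all are occupied, the rows accepted by every tag use at most two colors under each $\chi_\ell$. By (1), these rows are exactly $a$ and $c$. So (V2) holds throughout for both descriptions, and (V1) is unaffected.

The growing layer has the lowest priority. It can therefore change a displayed entry at $t$ only if $a_t\ne c_t$ and no layer was previously nonblank at $t$. The two states differed at such an input, so $t\notin K$.

At the end, every input on which $a$ and $c$ differ is covered, and the two descriptions display the same state. Thus $S$ is fiber-connected, and it is canonical by Proposition 2.3. Taking $u=9$ gives the theorem's last assertion. ∎

### 5.2 Polynomial Size Needs Polynomially Many Reserved Values

Reserved values escape Theorem 4.2, because a few unusual entries may identify a state. Short readings can identify only a limited number of states, however. This gives a weaker bound that survives the larger alphabet.

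**Theorem 5.2 (A Lower Bound with Reserved Values).** *Let $S$ be a canonical domain on $n$ inputs over an alphabet of size $r$. Suppose $2\le d\le n$ and every set of $d$ inputs shows at least $2^d$ readings. Then*
$$\ln|S|\ \ge\ (d\ln2-1)\sqrt{\frac{\ln((n+1)r)}{\ln((d+1)r)}}.$$

*Proof.* Starting from $T_n=S$, delete inputs as in Lemma 4.1(2) to obtain domains $T_{n-1},\ldots,T_d$. Put $h_m=\ln|T_m|-1$. Then $h_m\ge h_d\ge d\ln2-1>0$.

Fix $m>d$. By Lemma 4.1(1), at most $r^{|F|}$ states of $T_m$ have a given set $F(x)=F$. Hence
$$\sum_{x\in T_m}(mr)^{-|F(x)|}\le\sum_{F\subseteq[m]}m^{-|F|}=\left(1+\frac1m\right)^m\le e.$$
Let $\delta$ be the average of $|F(x)|$. Jensen's inequality gives $|T_m|(mr)^{-\delta}\le e$, so $\delta\ge h_m/\ln(mr)$. Lemma 4.1(2) now yields
$$h_{m-1}\le h_m-\frac{\delta}{2m}\le h_m\exp\left(-\frac1{2m\ln(mr)}\right).$$
Multiply these inequalities for $d<m\le n$, and use
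$$\sum_{m=d+1}^n\frac1{m\ln(mr)}\ge\int_{d+1}^{n+1}\frac{dz}{z\ln(zr)}=\ln\frac{\ln((n+1)r)}{\ln((d+1)r)}.$$
The resulting lower bound on $h_n$ is the stated one. ∎

**Corollary 5.3 (When Polynomially Many States Suffice).** *Fix $\alpha>0$. Let $c^*(n,s)$ be the maximum of $c_s(A)$ over Boolean logs with $n$ inputs and at most $n^\alpha$ rows. For large $n$ and $\ln^3n\le s\le n$,*
$$n^{\Omega(\sqrt\kappa)}\le c^*(n,s)\le n^{O(\kappa^2)},\qquad\text{where }\kappa=\frac{\log n}{\log s}.$$
*For an arbitrary function $s(n)$, we have $c^*(n,s(n))=n^{O(1)}$ if and only if $s(n)=n^{\Omega(1)}$.*

*Proof.* For the upper bound, apply Theorem 5.1 with $u=\lfloor s^{1/10}\rfloor$. For large $n$, we have $u\ge9$ and $L=O(\log n)=O(s^{1/3})$. Thus $L^2u^3=O(s^{29/30})$, which is at most $s$. Also $\log_u(Nn)=O(\kappa)$.

The proof of Theorem 4.4 supplies a Boolean log with at most $n^\alpha$ rows and $d$-coverage for $d=\Theta(\log n)$. Apply Theorem 5.2 to any of its completions, with $r=s+2$. For every $s\ge0$, this gives
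$$\ln c^*(n,s)=\Omega\left(\log n\,\sqrt{\frac{\log n}{\log(s+2)+\log\log n}}\right).\tag{4}$$
In the stated range of $s$, this is the claimed lower bound.

If $s(n)=n^{\Omega(1)}$, the upper bound is polynomial, since surplus reserved values can be ignored. Otherwise $\log(s+2)=o(\log n)$ along a subsequence, and (4) makes $c^*$ superpolynomial there. ∎

## 6 Merging Values Instead of Removing Inputs

An auditor may keep a field but stop distinguishing some of its values. A *merging* gives each input a partition of its alphabet. It is *sufficient* if two states have the same response whenever their corresponding entries lie in the same blocks.

On a product, every response has a *coarsest* sufficient merging, one that all sufficient mergings refine. It joins two values of an input when exchanging them never changes the response. This is value interchangeability in the sense of Freuder [12].

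Unlike uniqueness of the interface, this guarantee can require exponentially many states however many values are reserved.

**Theorem 6.1 (One Coarsest Merging Can Cost Exponentially More).** *Let $A$ have $N\ge2$ rows, any two of which differ at every input.*

1. *We have $c_0(A)\le(N-1)n+1$.*
2. *Let $S\supseteq A$ be a domain, over any finite alphabet, on which every response has a coarsest sufficient merging. If $1\le k\le n$ and $k^3\le N$, then*
$$|S|\ge(N/k^3)^k.$$

*In particular, $|S|\ge N^{n/4}$ when $N\ge n^4$.*

*Proof.* Rename each input's values so that the rows are the constant strings $v^n$ for $0\le v<N$. The domain $C(A)$ consists of the strings $0^iv^{n-i}$, which proves the first part.

For the second, we first show that any $x,y\in S$ are joined by a *direct* path, which changes each differing input once, from $x_t$ to $y_t$. By induction on distance, it is enough to find a third state in $\prod_t\{x_t,y_t\}$ whenever $x$ and $y$ differ in at least two inputs.

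Suppose there is none, and let the response be the indicator of $x$. For any differing input $t$, merging only $x_t$ with $y_t$ is sufficient, because the one other string it identifies with $x$ is absent from $S$. A coarsest sufficient merging would make all these merges together. It would identify $x$ with $y$, a contradiction.

Next put $Q_1=1$ and $Q_{j+1}=Q_j+j^2$. We prove the following by induction on $j\le k$:

> For every set $B$ of at least $Q_j$ logged values, some state in $S\cap B^n$ has $j$ distinct values in its first $j$ inputs.

A row proves the case $j=1$. For the step, let $|B|\ge Q_{j+1}$. Apply the hypothesis $j+1$ times, removing after each application the $j$ values found in the first $j$ inputs. This gives $j+1$ states of $S\cap B^n$ whose first $j$ entries form pairwise disjoint sets of size $j$.

If one of these states has an entry at input $j+1$ different from its first $j$ entries, we are done. Otherwise two of them, say $x$ and $y$, repeat the same position $i\le j$:
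$$x_{j+1}=x_i,\qquad y_{j+1}=y_i.$$
Follow a direct path from $x$ to $y$. Stop as soon as one of the inputs $i$ and $j+1$ has changed. Those two inputs now hold $x_i$ and $y_i$ in some order. Every other input $t\le j$ holds $x_t$ or $y_t$. These $j+1$ values are distinct, and the state lies in $B^n$. This completes the induction.

Since $Q_k\le k^3$, every set $B$ of $k^3$ logged values contains all the entries of some state of $S$ whose first $k$ entries are distinct. Choose $B$ uniformly at random. A fixed such state lies in $B^n$ with probability at most $(k^3/N)^k$. The union bound gives $|S|\ge(N/k^3)^k$. Taking $k=n$ gives the last assertion. ∎

## 7 Open Problems

Three questions remain.

First, does every Boolean log of polynomial size have a quasi-polynomial completion with no reserved values? Theorem 4.4 proves this for random logs. Step 1 of Theorem 5.1 relies on a displayed value revealing its layer, which a single bit cannot do.

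Second, what are the exact exponents? With $d$-coverage, the exponent of $n$ lies between $d/2$ and $d$, and the lower value is attained at $d=q=2$. With reserved values, Corollary 5.3 leaves a gap between orders $\sqrt\kappa$ and $\kappa^2$.

Third, the colorings and covers of Theorem 5.1 are chosen probabilistically. Can a completion of comparable size be built deterministically, in time polynomial in that size?

## 8 Conclusion

One smallest interface depends on connected fibers, and a domain can have them without being a product. A random log with $n^\alpha$ rows over a fixed alphabet acquires them at $n^{\Theta(\log n)}$ states. Polylogarithmically many reserved values give every log of polynomial size a quasi-polynomial completion. Polynomial size for all such Boolean logs requires polynomially many reserved values.

The cost also depends on what the auditor may discard. The same log can need only $Nn$ states to settle which inputs to keep, and exponentially many to settle which values to distinguish.
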